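\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tE}{\tilde{\mathsf{E}}}
\newcommand{\tP}{\tilde{\mathsf{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{\mathrm{tv}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title[Particle requirements of conditional particle filters]
{Particle requirements of conditional particle filters in well-specified
models, with applications to diffuse initial distributions}
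\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How many particles does a conditional particle filter (CPF) need in order to
renew the initial state of its reference trajectory? We give a necessary and
sufficient condition for the CPF with multinomial resampling and ancestor
tracing, run in stationarity on data generated by the model. Let $S$ be the sum
over time of the densities of the smoothing law relative to the predictive laws,
evaluated along the true trajectory. For every such model, every time horizon
and every number of particles $N\ge2$, the rejection rate averaged over the data
lies between two universal multiples of $\E\min\{1,S/N\}$. It tends to one if
$S/N\to\infty$ in probability. No mixing, compactness, boundedness or moment
condition is imposed. The result extends to the auxiliary initialisation CPF of
Karppinen and Vihola, for proper priors and, in linear models, for the flat
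prior. When its auxiliary kernel matches the scale of the first smoothing
marginal, that algorithm needs the same order of particles as a CPF which knows
the initial state. For a $d$-dimensional static Gaussian state observed $T$
times, this order is $T$. The standard CPF instead needs order $T$ if $d=1$,
$T\log T\log\log T$ if $d=2$, and $T^{d/2}$ if $d\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

State space models used in statistics often contain trends, levels and
regression effects about which little is known beforehand. These are given a
diffuse initial distribution \cite{DK}, and they are typically forgotten slowly,
or never. Smoothing in such models may be attempted with the conditional
particle filter (CPF) \cite{ADH}, but the filter then tends to return the
initial state that it was given.

Karppinen and Vihola \cite{KV} proposed to draw the initial particles around an
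auxiliary state, using a kernel that is reversible for the prior. Their
auxiliary initialisation CPF (AI-CPF) belongs to the pseudo-observation schemes
of \cite{FM}. They tuned it through its acceptance rate, which is the
probability that the initial particle is replaced, and explored by simulation
how its performance depends on the model and on the number of particles $N$.
Their experiments raise a basic question: which property of the model determines
how large $N$ has to be?

For a single importance sampling step, Chatterjee and Diaconis \cite{CD} showed
that the answer is the typical size of the weight under the target, which can be
far smaller than its mean under the target; see also \cite{BBL}. For $T$ steps,
most known results are sufficient conditions. The CPF is uniformly ergodic when
the weights are bounded \cite{CS,ALV,LDM}. Taking $N$ proportional to $T$
suffices under strong mixing \cite{ALV,LDM}, and a superlinear power of $T$
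suffices for certain non-compact models under moment conditions \cite{LDM}.
Regularity conditions of a similar kind underlie the long-horizon results on the
likelihood estimate in \cite{CDG,BDD} and on genealogies in \cite{KJJS}. In the
other direction, the CPF is known to fail in product models unless $N$ is
exponential in the dimension \cite{FT}. We know of no general criterion that is
both necessary and sufficient.

We prove such a criterion, up to universal constants, for the CPF with
multinomial resampling and ancestor tracing. We assume that the data come from
the model, and we average over the data and over a stationary reference
trajectory. In return, no regularity of the model is needed. The rejection rate
is comparable to $\E\min\{1,S/N\}$, where for the bootstrap filter
\begin{equation}\label{eq:S-intro}
 S=\sum_{k=1}^T\frac{p(X_k\mid Y_{1:T})}{p(X_k\mid Y_{1:k-1})}.
\end{equation}
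This random variable involves no particles, so the question becomes one about
the exact filter and smoother. The same quantity bounds the distance of one CPF
update from an exact draw. When $T/N\to0$, it also characterises the relative
consistency of the particle likelihood estimate.

The proof uses several known tools: the extended target of \cite{ADH}, viewed as
a size-biasing in the manner of \cite{LPP}; the grouping of particles by their
first ancestor \cite{CL,LW}; truncation of the weights, as in \cite{CD}; and the
idea of the Hellinger process \cite{JS}. Their combination rests on one
observation. When the data come from the model, the relative likelihood estimate
is the terminal value of two different martingales. One of them reveals all the
data at once, and measures the resampling noise. The other reveals the data
sequentially, and keeps the random normalising constants under control. The
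second martingale takes the place of a mixing assumption.

Section \ref{sec:model} introduces the models and the algorithms. Section
\ref{sec:results} states the criterion and its consequences for diffuse
initialisation. Section \ref{sec:examples} evaluates it in examples, which
include the random walk and stochastic volatility models of \cite{KV}, and
Section \ref{sec:discussion} discusses its scope. The main proofs are in the
appendices.

\section{The model and the conditional particle filter}\label{sec:model}

The latent states $X_{1:T}$ and the observations $Y_{1:T}$ take values in
standard Borel spaces, and `$\ud y_k$' stands for a $\sigma$-finite measure. We
describe the model by probability kernels $M_k$, of which $M_1$ is a probability
measure, and by finite potentials $G_k\ge0$.

\begin{assumption}[Well-specified model]\label{a:model}
The kernel $M_k$ and the potential $G_k$ depend measurably on the data, and only
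through $y_{1:k}$. For every $(x_{1:k-1},y_{1:k-1})$,
\[
 M_k(x_{1:k-1},\ud x_k)\,G_k(x_{1:k})\,\ud y_k
\]
is a probability measure in $(x_k,y_k)$. Under $\Prob$, it is the conditional
law of $(X_k,Y_k)$ given the past.
\end{assumption}

For a hidden Markov model, the bootstrap filter takes $M_k$ to be the transition
of the latent chain, and $G_k=p(y_k\mid x_k)$. Assumption \ref{a:model} also
permits proposals guided by $y_k$, non-Markovian dynamics, deterministic
transitions and vanishing potentials.

Let $Z_k=\int\prod_{j\le k}M_jG_j$ be the density of $Y_{1:k}$, with $Z_0=1$.
It is almost surely positive and finite. The smoothing distribution is
$\pi=Z_T^{-1}\prod_{k\le T}M_kG_k$. Define
\begin{equation}\label{eq:h}
 \beta_k(x_{1:k})=\int\prod_{j=k+1}^TM_j(x_{1:j-1},\ud x_j)G_j(x_{1:j}),
 \qquad h_k=G_k\,\beta_k\,\frac{Z_{k-1}}{Z_T}.
\end{equation}
Then $h_k$ is the density of the marginal of $\pi$ on $x_{1:k}$, relative to the
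law obtained by smoothing with $y_{1:k-1}$ and then applying $M_k$. The
quantities that govern our results are
\begin{equation}\label{eq:S}
 S=\sum_{k=1}^Th_k(X_{1:k}),\qquad \delta=\E\min\{1,S/N\}.
\end{equation}
For the bootstrap filter, $S$ is given by \eqref{eq:S-intro}.

The CPF with $N\ge2$ particles and reference $\dot x_{1:T}$ is the following
Markov transition.
\begin{enumerate}[1.]
\item Set $\xi_1^1=\dot x_1$, and draw $\xi_1^2,\dots,\xi_1^N$ independently
from $M_1$.
\item For $k=2,\dots,T$, set $\xi_k^1=\dot x_{1:k}$, with parent $1$.
Independently for $i=2,\dots,N$, choose a parent $j$ with probability
proportional to $G_{k-1}(\xi_{k-1}^j)$, and form the path $\xi_k^i$ by extending
$\xi_{k-1}^j$ with a draw from $M_k$.
\item Choose $i$ with probability proportional to $G_T(\xi_T^i)$, and output
$\xi_T^i$.
\end{enumerate}
We denote this transition by $P_N$. The update is a \emph{rejection} if the
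output descends from $\xi_1^1$. The \emph{rejection rate} $r$ is the probability
of a rejection when the data follow the model and $\dot x_{1:T}\sim\pi$. We
write $\|\mu-\nu\|_\tv=\sup_A|\mu(A)-\nu(A)|$.

The AI-CPF \cite{KV} uses a Markov kernel $Q$ that is reversible for the prior
$M_1$, which may now be improper. It draws $x_0\sim Q(\dot x_1,\cdot)$ and then
runs the CPF with $Q(x_0,\cdot)$ in place of $M_1$. Its ideal version $P_\infty$
replaces the CPF step by an exact draw from the smoothing distribution with
initial law $Q(x_0,\cdot)$. We treat two cases.

\begin{assumption}[Auxiliary initialisation]\label{a:aux}
The kernel $Q$ does not depend on the data, and one of the following holds.
\begin{enumerate}
\item[(P)] Assumption \ref{a:model} holds, $M_1$ does not depend on the data,
and $Q$ is $M_1$-reversible.
\item[(F)] The prior $M_1$ is Lebesgue measure on $\R^d$, and $Q$ is a random
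walk with a symmetric increment density. The bootstrap filter is used for the
model
\[
 X_k=A_kX_{k-1}+\eta_k,\qquad Y_k=D_kX_k+\epsilon_k .
\]
The noises are independent, each $\epsilon_k$ has a Lebesgue density, and their
laws are otherwise arbitrary. The data are generated from an arbitrary fixed
initial state, and the smoothing distribution is almost surely proper.
\end{enumerate}
\end{assumption}

The \emph{auxiliary model} draws $X_1\sim Q(X_0,\cdot)$ and then follows the
original dynamics. In case (P) it takes $X_0\sim M_1$, and in case (F) it takes
$X_0=0$. For the AI-CPF, $\Prob$ denotes the law of the auxiliary model, and $S$
and $\delta$ are computed with initial law $Q(X_0,\cdot)$. The rejection rate
$r$ still refers to the stationary algorithm and to the data in Assumption
\ref{a:aux}. The choice $Q(x,\cdot)=M_1$ in case (P) gives the standard CPF.

\section{Necessary and sufficient numbers of particles}\label{sec:results}

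\subsection{The general criterion}

Let $\hat Z_T$ be the usual unbiased estimate of $Z_T$ from an ordinary particle
filter with $N$ particles and multinomial resampling. We measure its error by
\[
 H=\tfrac12\,\E\Big[\Big(\sqrt{\hat Z_T/Z_T}-1\Big)^2\Big],
\]
where the expectation is over both the data and the particles.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{a:model} holds. For every $T\ge1$ and $N\ge2$:
\begin{enumerate}[(i)]
\item $\delta/2500\le r\le12\,\delta$, and $r\ge\frac14\min\{1,T/N\}$.
\item $(1-r)^3\le2\,\Prob(S\le KN)+104\,K^{-2/7}$ for every $K\ge1$.
\item $\E\int\pi(\ud x)\,\|P_N(x,\cdot)-\pi\|_\tv\le400\,\delta$.
\item $\delta/1600\le H+\min\{1,T/N\}\le66\,\delta$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof. We have not tried to optimise the
constants. Since they are universal, the model, $T$ and $N$ may vary together in
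any way. Along any such sequence,
\begin{equation}\label{eq:threshold}
 r\to0\iff S/N\to0\text{ in probability},\qquad
 S/N\to\infty\text{ in probability}\implies r\to1 .
\end{equation}
If $T/N\to0$, then (iv) shows that $\hat Z_T/Z_T\to1$ in probability if and only
if $S/N\to0$ in probability. Three comments help to place the result.

\begin{enumerate}[(a)]
\item For fixed data and $N\to\infty$, the classical asymptotic variance of
$\hat Z_T/Z_T$ is $\pi(S)-T$ \cite{DM}. Theorem \ref{thm:main} says that the
required $N$ is set by the typical size of $S$. The mean of $S$ may be much
larger, or infinite.

\item The criterion is false for arbitrary fixed data. Take $T=2$ and a constant
state in $\{0,1\}$, with $M_1(\{1\})=\varepsilon$, $G_1(0)=\varepsilon^2$,
$G_1(1)=1$ and $G_2(x)=\one(x=0)$. Under $\pi$ we have $S>1/\varepsilon$. As
$\varepsilon\to0$, however, state $1$ is proposed with vanishing probability,
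and the rejection probability tends to $1-(1-1/N)^2$.

\item Suppose that the $M_k$ are Markovian with densities, and that $G_k$
depends on the path only through $x_k$. Then $r\le12\delta$ also holds with
backward sampling \cite{Wh}; see the end of Appendix \ref{app:main}. Our lower
bounds concern ancestor tracing only. Under strong mixing, backward sampling
works with $N$ independent of $T$ \cite{LSV,KLSV}.
\end{enumerate}

\subsection{Diffuse initialisation}

By reversibility, the auxiliary state can be regarded as one more observation
from a well-specified model. This gives the following extension.

\begin{theorem}\label{thm:aux}
Under Assumption \ref{a:aux}, parts (i) and (ii) of Theorem \ref{thm:main} hold
for the AI-CPF, and its transition $P_N$ satisfies
$\E\int\pi(\ud x)\|P_N(x,\cdot)-P_\infty(x,\cdot)\|_\tv\le400\,\delta$.
\end{theorem}

We can now isolate the cost of not knowing the initial state. Let $L_k(x_1)$ be
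the density of $Y_{1:k}$ given $X_1=x_1$, and set
\[
 \ell=\frac{L_T(X_1)}{\int Q(X_0,\ud x)L_T(x)} .
\]
This is the first term of $S$. It measures how concentrated the smoothing
distribution of $X_1$ is relative to $Q(X_0,\cdot)$. For comparison, consider
the CPF which knows the true initial state, so that $M_1$ is replaced by the
point mass at $X_1$. Write $S^\circ$ and $r^\circ$ for its sum \eqref{eq:S} and
its rejection rate. The latter is the probability that its output lineage merges
with that of the reference.

\begin{theorem}\label{thm:oracle}
Under Assumption \ref{a:aux}, for all $K\ge1$ and $0<\varepsilon<1$,
\[
 \Prob\Big(\frac{\varepsilon^2}{K}\le\frac{S}{S^\circ}\le\frac K\varepsilon\Big)
 \ge1-2\varepsilon-\Prob(\ell>K).
\]
Consider any sequence of models, kernels $Q$, horizons and particle numbers. If
$\ell$ is bounded in probability, then $r\to0$ if and only if $r^\circ\to0$. If
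$\ell/N\to\infty$ in probability, then $r\to1$.
\end{theorem}

For the standard CPF, $\ell$ is the ratio of the posterior and prior densities
of $X_1$, so the last statement describes the failure that motivated \cite{KV}.
For a random walk $Q$, the next result shows that $\ell$ stays bounded when the
steps have the scale of the posterior.

\begin{corollary}\label{cor:scale}
Consider a sequence of problems in case (F), with $d$ fixed and
$Q(x,\cdot)=\mathcal N(x,C)$, where $C$ may vary along the sequence. Let $\pi_1$
be the smoothing density of the first state, and let $\dot X_1\sim\pi_1$ given
the data. Suppose that for some statistic $\hat x$ of the data, both
\[
 C^{-1/2}(\dot X_1-\hat x)\qquad\text{and}\qquad(\det C)^{1/2}\,\pi_1(\dot X_1)
\]
are bounded in probability. Then $\ell$ is bounded in probability, and hence
$r\to0$ if and only if $r^\circ\to0$.
\end{corollary}

Appendix \ref{app:aux} proves these three results. The hypotheses of Corollary
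\ref{cor:scale} hold in a linear-Gaussian model when $C=c\Sigma$, where $c>0$ is
fixed and $\Sigma$ is the covariance of $\pi_1$. Under $P_\infty$, the first
state is then an autoregression with coefficient $1/(1+c)$, so the ideal chain
mixes well.

\subsection{Static parameters}

Theorem \ref{thm:oracle} does not require the initial state to be forgotten. It
therefore applies when a model parameter is stored as a constant component of
the state. Suppose that $S^\circ/T$ and $\ell$ are bounded in probability. Then
Theorems \ref{thm:aux} and \ref{thm:oracle} give
\[
 r\to0\iff N/T\to\infty .
\]
In that regime, an update of the AI-CPF approaches one of $P_\infty$, which
moves the parameter with the later states integrated out. The strength of the
dependence between the parameter and those states, which slows down the usual
particle Gibbs sampler, does not enter the condition.

\section{Examples}\label{sec:examples}

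All the examples use the bootstrap filter. The propositions are proved in
Appendix \ref{app:examples}.

\subsection{The noisy random walk}

In a linear-Gaussian model with nondegenerate observation noise, let $\Sigma_k$
be the predictive covariance of $X_k$, and let $J_k$ be the information matrix
about $X_k$ in $Y_{k:T}$. If $\rho_i$ are the canonical correlations between
$X_k$ and $Y_{k:T}$ given the earlier observations, a Gaussian integral gives
\begin{equation}\label{eq:gauss}
 \E h_k=\prod_i(1-\rho_i^2)^{-1}=\det(I+\Sigma_kJ_k).
\end{equation}
Hence $r\le12N^{-1}\sum_k\det(I+\Sigma_kJ_k)$, whether or not the dynamics are
stable.

\begin{proposition}\label{prop:rw}
Let $X_k=X_{k-1}+\eta_k$ and $Y_k=X_k+\epsilon_k$ on $\R$, with centred Gaussian
noises of variances $\sigma_x^2,\sigma_y^2>0$ and a flat prior. Let
$Q(x,\cdot)=\mathcal N(x,cv)$, where $v$ is the smoothing variance of $X_1$.
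Then
\[
 \frac14\min\Big\{1,\frac TN\Big\}\le r\le
 12\Big(3+c+\frac{\sigma_x^2}{\sigma_y^2}\Big)\frac TN .
\]
\end{proposition}

The bound is uniform as $\sigma_x\to0$. This is the regime in which \cite{KV}
report their largest gains over treating the initial state as a parameter.

\subsection{Non-compact models and stochastic volatility}

A nearly linear number of particles suffices whenever the densities are bounded
and the next step can be roughly located from past data.

\begin{proposition}\label{prop:noncompact}
Consider a hidden Markov model with $X_k\in\R^d$ and $Y_k\in\R^p$, satisfying
Assumption \ref{a:model} and extended by a state $X_{T+1}$. Suppose that for
each $k\le T$:
\begin{enumerate}[(i)]
\item the Lebesgue density of $(Y_k,X_{k+1})$ given $X_k$ is at most $b$;
\item there is a set $\Lambda_k=\Lambda_k(Y_{1:k-1})$ of volume at most $v$,
with $\Prob\big((Y_k,X_{k+1})\notin\Lambda_k\big)\le\varepsilon$.
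\end{enumerate}
Then $\delta\le2T(\varepsilon+bv/N)$.
\end{proposition}

For a stationary model with bounded densities and some finite exponential
moment, balls of radius $O(\log N)$ give $r=O(T(\log N)^{d+p}/N)$. No ergodicity
is used.

The stochastic volatility model of \cite{KV} is not stationary: $X_k$ is a
Gaussian random walk, and $Y_k=e^{X_k}\epsilon_k$ with centred Gaussian
$\epsilon_k$. The sign of $Y_k$ is uninformative, and
$\log|Y_k|=X_k+\log|\epsilon_k|$ puts the model in case (F). The new noise has a
bounded density and exponential tails. Take for $\Lambda_k$ a square of side
$O(\log N)$, centred in both coordinates at $\log|Y_{k-1}|$, or at $X_0$ when
$k=1$. For fixed positive noise variances and a fixed Gaussian $Q$, the AI-CPF
with a flat prior then has $r=O(T(\log N)^2/N)$.

\subsection{A state that is never forgotten}

Let $X_k=X_1\in\R^d$ for all $k$, and let $Y_k=X_1+\epsilon_k$ with standard
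Gaussian noise. Consider either the standard CPF with prior
$\mathcal N(0,I/\tau)$, or the AI-CPF with a flat prior and
$Q(x,\cdot)=\mathcal N(x,I/\tau)$. The two have the same $S$. Write
$S\asymp s_T$ if both $S/s_T$ and $s_T/S$ are bounded in probability.

\begin{proposition}\label{prop:static}
Fix $d$ and let $T\to\infty$. If $\tau>0$ is fixed, then
\[
 S\asymp\begin{cases}
 T,&d=1,\\
 T\log T\log\log T,&d=2,\\
 T^{d/2},&d\ge3.
 \end{cases}
\]
If $\tau=T/c$ with $c>0$ fixed, then $S\asymp T$ in every dimension.
\end{proposition}

By \eqref{eq:threshold}, each of these orders is a threshold: $r\to0$ when $N$
is of larger order, and $r\to1$ when $N$ is of smaller order. For the standard
CPF, $\tau$ is fixed by the prior, whereas for the AI-CPF it is a tuning
parameter. Auxiliary initialisation thus lowers the required order in $T$ from
dimension two onwards. A dimension-dependent polynomial growth of the asymptotic
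variance for static parameters was found earlier in \cite{Ch}.

\subsection{High state dimension}

Fix $T$, and let the model consist of $n$ independent copies of one hidden
Markov model, each with its own observations. Suppose that the conditional
mutual informations $I_k=I(X_k;Y_{k:T}\mid Y_{1:k-1})$ of one copy are finite.
Each $h_k$ is a product of $n$ independent factors whose logarithms have mean
$I_k$, so $n^{-1}\log S\to\max_kI_k$ in probability. For
$N=\lceil e^{\gamma n}\rceil$ with $\gamma>0$, \eqref{eq:threshold} gives
\[
 r\to0\ \text{ if }\gamma>\max_kI_k,\qquad r\to1\ \text{ if }\gamma<\max_kI_k .
\]
In this setting, it identifies the exponent in the curse of dimension studied in
\cite{FT}. For a Gaussian model, $I_k=\frac12\log\det(I+\Sigma_kJ_k)$. By
\eqref{eq:gauss}, the mean of $S$ has twice the correct exponent.

\section{Discussion}\label{sec:discussion}

For well-specified models, the number of particles needed by the CPF with
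ancestor tracing is the typical size of one explicit random variable. A diffuse
prior, a long record, a persistent state and a high dimension all act through
this variable. The AI-CPF shrinks it by conditioning on the auxiliary state. By
Theorem \ref{thm:oracle}, controlling the first term of the sum is enough to
bring the whole sum to the order it has when the initial state is known.

The results have several limits. They are averages over the data and the
reference, so they do not give uniform ergodicity or a spectral gap, as the
stronger hypotheses of \cite{ALV,LDM} do. They assume multinomial resampling at
every step and a kernel $Q$ chosen independently of the data. Because they hold
up to constants, they do not determine an optimal target acceptance rate.
Matching criteria for backward sampling, for low-variance resampling and for
misspecified models are not addressed here.

\appendix

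\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the conventions $0\cdot\infty=0$ and $0/0=0$, and write $\sE[W;A]$ for
$\sE[W\one_A]$.

\subsection{Two martingales and a change of measure}

Under $\sP$, draw $Y_{1:T}$ from the model and run an ordinary particle filter.
That is, generate all $N$ paths $\xi_k^i$ in the way that the CPF generates
those with $i\ge2$. If all the weights vanish, choose the parents uniformly. Set
\[
 \bar G_k=G_k\frac{Z_{k-1}}{Z_k},\qquad V_0=1,\qquad
 V_k=V_{k-1}\,\frac1N\sum_{i=1}^N\bar G_k(\xi_k^i),
\]
so that $V_k=\hat Z_k/Z_k$. Let $\F_k$ be generated by \emph{all} the data and
by the particles and their parents up to time $k$. Let $\HH_k$ be generated by
the same particles and parents, and by $Y_{1:k}$ only.

For a function $\varphi\ge0$ of the path and the data, put
$h_T^\varphi=\bar G_T\varphi$ and
$h_k^\varphi=\bar G_k\,M_{k+1}h_{k+1}^\varphi$. Then $h_k^1=h_k$ and
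$M_1(h_1^\varphi)=\pi(\varphi)$. Define the mass of a particle and the total
mass by
\[
 w_k^i(\varphi)=\frac{V_{k-1}\,h_k^\varphi(\xi_k^i)}{N},\qquad
 U_k(\varphi)=\sum_{i=1}^Nw_k^i(\varphi),\qquad U_0(\varphi)=\pi(\varphi).
\]
Let $m_k^e(\varphi)$ be the sum of $w_k^i(\varphi)$ over the descendants of the
initial particle $e$. We omit $\varphi$ when $\varphi\equiv1$. Note that
$U_T=V_T$. We abbreviate $V=V_T$ and $m^e=m_T^e$, and write $\mu^e$ for the
measure $\varphi\mapsto m_T^e(\varphi)$.

Given $\F_{k-1}$, the particles of generation $k$, together with their parents,
are independent and identically distributed. For $k\ge2$, the definitions give
\begin{equation}\label{eq:step}
 \sE\big[w_k^i(\varphi)\,\one(\text{the parent of $i$ is $j$})\bigm|\F_{k-1}\big]
 =\frac{w_{k-1}^j(\varphi)}N .
\end{equation}
Thus $U_k(\varphi)$ is an $\F_k$-martingale, and so is the total mass of the
descendants of any given particle. In particular $\sE V_T=1$, and likewise
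$\sE V_k=1$ for every $k$.

A product of the masses of distinct families involves only distinct particles.
Applying \eqref{eq:step} at each time $k\ge2$, and independence at time $1$, we
obtain the following identities, the first of which is known from \cite{LW}:
\begin{equation}\label{eq:pairs}
 \sE\Big[\sum_{e\ne e'}\mu^e\otimes\mu^{e'}\Bigm|\F_0\Big]=\kappa_2\,\pi\otimes\pi,
 \qquad
 \sE\Big[\sum_{e,e',e''\text{ distinct}}m^{e''}\mu^e\otimes\mu^{e'}\Bigm|\F_0\Big]
 =\kappa_3\,\pi\otimes\pi .
\end{equation}
Here $\kappa_2=(1-1/N)^T$ and $\kappa_3=\kappa_2(1-2/N)^T$.

The next lemma is where the law of the data is needed.

\begin{lemma}\label{lem:data}
$V_k=\sE[V\mid\HH_k]$ for $0\le k\le T$.
\end{lemma}

\begin{proof}
By \eqref{eq:h},
\[
 \sE[V\mid\F_k]=U_k=\frac{V_{k-1}}N\sum_{i=1}^N\bar G_k(\xi_k^i)\,
 \beta_k(\xi_k^i)\frac{Z_k}{Z_T}.
\]
The particles up to time $k$ use only $Y_{1:k}$. Given $\HH_k$, the future data
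therefore have density $Z_T/Z_k$. Since $\beta_k$ is a probability density in
$y_{k+1:T}$, we get $\sE[\beta_k(\xi_k^i)Z_k/Z_T\mid\HH_k]\le1$. Hence
$\sE[V\mid\HH_k]\le V_k$. Both sides have mean one, so they are equal.
\end{proof}

Let $\tP$ have density $V$ with respect to $\sP$. Extend it by two indices $B_T$
and $B_T'$ which, given $\F_T$, are independent with probabilities $w_T^i/V$.
Let $B_k$ and $B_k'$ be the indices of their ancestors at time $k$. We use the
extended target identity of \cite{ADH}: under $\tP$, the pair
$(\xi_T^{B_T},Y_{1:T})$ has the law of $(X_{1:T},Y_{1:T})$, and given this pair
the particle system is, up to relabelling, the CPF with reference $\xi_T^{B_T}$.
The output of that CPF is $\xi_T^{B_T'}$. We therefore write
$X_{1:T}=\xi_T^{B_T}$ under $\tP$, and obtain
\begin{equation}\label{eq:r}
 r=\tP(B_1=B_1')=\sE\Big[\frac1V\sum_e(m^e)^2\Big].
\end{equation}
The martingale property of descendant masses also gives, for
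$\F_k$-measurable $\Psi_1,\dots,\Psi_N\ge0$,
\begin{equation}\label{eq:spine}
 \tE\,\Psi_{B_k}=\sE\sum_iw_k^i\Psi_i .
\end{equation}

\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
We have $r\le12\delta$ and $\sE[V;V>2]\le4\delta$.
\end{lemma}

\begin{proof}
Let $\varphi=\one(S\le N)$, and mark the corresponding masses with a bar. Write
$\delta=\delta_1+\delta_2$, with $\delta_1=\E[S/N;S\le N]$ and
$\delta_2=\Prob(S>N)$. Let $\nu$ be the first $k\le T$ with $V_k>2$, and
$\nu=\infty$ if there is none. It is a stopping time for both filtrations. Put
$\sigma=\min\{\nu,T\}$.

On $\{\nu\ge k\}$ we have $\bar w_k^i\le2h_k(\xi_k^i)/N$. Moreover,
$\sum_i\bar w_k^ih_k(\xi_k^i)=U_k(\varphi h_k)$. Hence
\[
 \sum_{k=1}^T\sE\Big[\sum_i(\bar w_k^i)^2;\nu\ge k\Big]
 \le\frac2N\sum_{k=1}^T\sE\,\pi(\varphi h_k)=2\delta_1 .
\]
By conditional independence, $\sE[\sum_i(\bar w_k^i)^2\mid\F_{k-1}]$ bounds the
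conditional variance of $\bar U_k$. For $k\ge2$ it also bounds the sum over $e$
of the conditional variances of $\bar m_k^e$, while $\bar m_1^e=\bar w_1^e$.
Orthogonality of martingale increments gives
\begin{equation}\label{eq:L2}
 \sE(\bar U_\sigma-\bar U_0)^2\le2\delta_1,\qquad
 \sE\sum_e(\bar m_\sigma^e)^2\le2\delta_1 .
\end{equation}

We next bound the mass lost through truncation and stopping. Set
\[
 p=\sP(\nu\le T),\qquad
 \lambda=1-\sE[\bar U_T;\nu>T]=\tP(\nu\le T\text{ or }S>N).
\]
We have $\sE\bar U_\sigma=1-\delta_2$ and $\bar U_0\le1$. By \eqref{eq:L2} and
the Cauchy--Schwarz inequality,
\[
 \lambda=\delta_2+\sE[\bar U_\sigma;\nu\le T]
 \le\delta_2+p+\sqrt{2\delta_1p}\le\delta+\tfrac32p .
\]
On the other hand, Lemma \ref{lem:data} gives
\[
 \lambda\ge\sE[V;\nu\le T]=\sE[V_\nu;\nu\le T]\ge2p .
\]
Thus $\lambda\le\delta+\frac34\lambda$, that is, $\lambda\le4\delta$. This
proves the second claim, since $\{V>2\}\subset\{\nu\le T\}$.

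The output has the same law as the reference, so it has $\varphi=0$ with
probability $\delta_2$. Therefore
\[
 r\le\lambda+\delta_2+\sE\Big[\frac1V\sum_e(\bar m_T^e)^2;\nu>T\Big].
\]
Since $V\ge\bar U_T$, the integrand is at most $2\sum_e(\bar m_T^e)^2$ when
$\bar U_T\ge\frac12$, and at most $\frac12$ otherwise. Also,
\[
 \sP(\bar U_\sigma<\tfrac12)\le4\,\sE(1-\bar U_\sigma)^2
 =4\,\sE(1-\bar U_0)^2+4\,\sE(\bar U_\sigma-\bar U_0)^2\le4\delta_2+8\delta_1 .
\]
Altogether, $r\le4\delta+\delta_2+4\delta_1+(2\delta_2+4\delta_1)\le12\delta$.
\end{proof}

\subsection{The lower bounds}

Since $\sE V=1$, we have $H=1-\sE\sqrt V$. We first show that frequent
acceptance forces an accurate likelihood estimate.

\begin{lemma}\label{lem:holder}
We have $(1-r)^3\le(1-1/N)^T(1-H)^2$. In particular, $H\le\frac32r$ and
$\min\{1,T/N\}\le4r$.
\end{lemma}

\begin{proof}
Let $a=1-\sum_e(m^e/V)^2\in[0,1]$. By \eqref{eq:r} and \eqref{eq:pairs},
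$\sE[Va]=1-r$ and $\sE[V^2a]=\kappa_2$. H\"older's inequality gives
\[
 1-r\le\sE\big[(V^2a)^{1/3}(\sqrt V)^{2/3}\big]\le\kappa_2^{1/3}(1-H)^{2/3}.
\]
It follows that $1-H\ge(1-r)^{3/2}\ge1-\frac32r$. It also follows that
$r\ge1-e^{-T/(3N)}\ge(1-e^{-1/3})\min\{1,T/N\}$, and $1-e^{-1/3}>\frac14$.
\end{proof}

The next two lemmas show that an accurate likelihood estimate forces $S/N$ to be
small, apart from a term of order $T/N$.

\begin{lemma}\label{lem:onestep}
Let $R$ be the average of $N$ independent copies of a random variable
$\omega\ge0$ with mean one. Then
\[
 \sE\big[\omega\min\{1,\omega/N\}\big]\le48\,(1-\sE\sqrt R)+2/N .
\]
\end{lemma}

\begin{proof}
Let $g=\min\{1,\omega/N\}$ and $b=\sE[\omega g]$. We may assume that $b\ge2/N$.
Let $\Phi=\sum_{i=1}^N(g_i-\sE g)$, where $g_i$ are the corresponding copies of
$g$. Since $\sE g\le1/N$,
\[
 \sE[(R-1)\Phi]=b-\sE g\ge b/2 .
\]
From $Ng^2\le\omega g$ we get $\sE\Phi^2\le b$. Also,
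\[
 \sE[R\Phi^2]=\sE[\omega(g-\sE g)^2]+(N-1)\operatorname{Var}g
 \le\sE[\omega g^2]+(\sE g)^2+(N-1)\sE g^2\le2b .
\]
Factor $R-1=(\sqrt R-1)(\sqrt R+1)$. The Cauchy--Schwarz inequality gives
\[
 b^2/4\le\sE(\sqrt R-1)^2\cdot2\,\sE[(R+1)\Phi^2]\le12\,b\,(1-\sE\sqrt R).
 \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
For $u\ge1$, let $\Omega_u=\{\max_kU_k\le u,\ \min_kV_k\ge1/u\}$, with $k$
ranging over $0,\dots,T$. Then
\[
 \tE[S/N;\Omega_u]\le u^2\big(48\sqrt u\,H+2T/N\big).
\]
\end{lemma}

\begin{proof}
Given $\F_{k-1}$, on $\{U_{k-1}>0\}$, the variables $Nw_k^i/U_{k-1}$ are
independent and identically distributed with mean one. Their average is
$R_k=U_k/U_{k-1}$. Let $g_k=\min\{1,w_k^{B_k}/U_{k-1}\}$. By \eqref{eq:spine}
and Lemma \ref{lem:onestep},
\begin{align*}
 \tE[g_k;U_{k-1}\le u]
 &\le\sE\Big[U_{k-1}\Big(48\big(1-\sE[\sqrt{R_k}\mid\F_{k-1}]\big)+\frac2N\Big);
 U_{k-1}\le u\Big]\\
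 &\le48\sqrt u\,\big(\sE\sqrt{U_{k-1}}-\sE\sqrt{U_k}\big)+\frac2N .
\end{align*}
The right-hand sides sum to $48\sqrt u\,H+2T/N$. On $\Omega_u$,
\[
 \frac{h_k(X_{1:k})}{uN}\le w_k^{B_k}\le U_k\le u .
\]
Thus $h_k(X_{1:k})/(u^2N)$ is at most $1$ and at most $w_k^{B_k}/U_{k-1}$, so it
is at most $g_k$. Summing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i) and (iv)]
Both $(U_k)$ and $(V_k)$ are martingales with terminal value $V$, each in its
own filtration. The function $(\sqrt x-1)^2$ is convex, so its expectation at
any stopped value of either martingale is at most $2H$.

Stop $U_k$ at the first time $\varsigma$ that it exceeds $4$. Since
$x\le4(\sqrt x-1)^2$ for $x\ge4$,
\[
 \tP(\max_kU_k>4)=\sE[U_\varsigma;\varsigma\le T]\le8H .
\]
Similarly, $x\le(\sqrt x-1)^2$ for $x\le\frac14$, so
$\tP(\min_kV_k<\frac14)\le2H$. Lemma \ref{lem:key} with $u=4$ now gives
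\[
 \delta\le\tE[S/N;\Omega_4]+\tP(\Omega_4^c)\le1546\,H+32\,T/N .
\]
As $\delta\le1$, we may replace $T/N$ here by $\min\{1,T/N\}$. This proves the
lower bound in (iv). Lemma \ref{lem:holder} then gives $\delta\le2447\,r$ and
$H+\min\{1,T/N\}\le\frac{11}2r$. Lemma \ref{lem:upper} supplies the remaining
upper bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Let $u=K^{2/7}$. If $T/N>\sqrt u$, then Lemma \ref{lem:holder} gives
$(1-r)^3\le e^{-\sqrt u}\le1/u$, which is enough.

Suppose that $T/N\le\sqrt u$, and let $A=\{\max_kU_k\le u\}$. Stopping $V_k$
when it falls below $1/u$ shows that $\tP(\min_kV_k<1/u)\le1/u$. By Lemma
\ref{lem:key} and Markov's inequality,
\[
 \tP(A)\le\frac1u+\Prob(S\le KN)+\frac{50\,u^{5/2}}K=\Prob(S\le KN)+\frac{51}u .
\]
Let $\varsigma$ be the first time that $U_k$ exceeds $u$. Since $\sqrt{U_k}$ is
a supermartingale,
\[
 \sE[\sqrt V;A^c]\le\sE[\sqrt{U_\varsigma};\varsigma\le T]
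 \le u^{-1/2}\,\sE[U_\varsigma;\varsigma\le T]\le u^{-1/2}.
\]
Also $\sE[\sqrt V;A]\le\tP(A)^{1/2}$. Hence
$(1-H)^2\le2\,\Prob(S\le KN)+104/u$, and Lemma \ref{lem:holder} gives the claim.
\end{proof}

\subsection{Distance from an exact draw}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
Given the data, the joint law of the reference and the output is
\[
 \Gamma=\sE\Big[\frac1V\sum_{e,e'}\mu^e\otimes\mu^{e'}\Bigm|\F_0\Big].
\]
We need to bound $\sE\|\Gamma-\pi\otimes\pi\|_\tv$. For $e\ne e'$ and $V>0$,
\[
 \frac1V\ge2-\sum_{e''\notin\{e,e'\}}m^{e''}-2\min\{1,m^e+m^{e'}\}.
\]
Indeed, if $m^e+m^{e'}\le1$ this follows from $1/V\ge2-V$, and otherwise the
right-hand side is not positive. Discard the terms with $e=e'$ and use
\eqref{eq:pairs}. This gives
$\Gamma\ge(2\kappa_2-\kappa_3)\,\pi\otimes\pi-\Theta$, where $\Theta$ is a
positive measure whose expected total mass is at most
\[
 4\,\sE\sum_em^e\min\{1,m^e\}(V-m^e)
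 \le4\,\sE\Big[V\sum_e(m^e)^2;V\le2\Big]+4\,\sE[V^2a;V>2].
\]
Here $a$ is as in Lemma \ref{lem:holder}. The first expectation on the right is
at most $4r$, by \eqref{eq:r}. For the second, Lemma \ref{lem:upper} gives
\begin{align*}
 \sE[V^2a;V>2]&=\kappa_2-\sE[V^2;V\le2]+\sE\Big[\sum_e(m^e)^2;V\le2\Big]\\
 &\le1-\big(\sE[V;V\le2]\big)^2+2r\le8\delta+2r .
\end{align*}
Finally, $2\kappa_2-\kappa_3\ge\kappa_2\ge1-\min\{1,T/N\}\ge1-4r$. Therefore
$\sE\|\Gamma-\pi\otimes\pi\|_\tv\le28r+32\delta\le368\delta$.
\end{proof}

It remains to justify the comment on backward sampling, for which we follow the
projection argument of \cite{CS}. In the setting of that comment, backward
sampling draws from the conditional law under $\tP$ of $B_{1:T}$ given
$\mathcal G$. Here $\mathcal G\subset\F_T$ is generated by the data and the last
coordinates of all the paths $\xi_k^i$. By Jensen's inequality, its rejection
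rate satisfies
\[
 \tE\sum_i\tP(B_1=i\mid\mathcal G)^2\le\tE\sum_i\tP(B_1=i\mid\F_T)^2=r .
\]

\section{Proofs for auxiliary initialisation}\label{app:aux}

Consider the stationary AI-CPF after it has drawn the auxiliary state. By
reversibility, the law of the auxiliary state and the reference, given the data,
is proportional to
\begin{equation}\label{eq:aug}
 M_1(\ud x_0)Q(x_0,\ud x_1)G_1(x_1)\prod_{k=2}^TM_k(x_{1:k-1},\ud x_k)G_k(x_{1:k}).
\end{equation}
We call the resulting joint law of $(x_0,x_{1:T},y_{1:T})$ the \emph{stationary
law}. In case (P), it is exactly the law of the auxiliary model.

In case (F), the \emph{shift} by $z\in\R^d$ adds $z$ to $x_0$ and $x_1$,
$A_k\cdots A_2z$ to $x_k$, and $D_kA_k\cdots A_2z$ to $y_k$, an empty product
being the identity. The next lemma is the classical agreement of posterior and
sampling distributions in location models.

\begin{lemma}\label{lem:shift}
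In case (F), a shift-invariant function of $(x_0,x_{1:T},y_{1:T})$ has the same
distribution under the stationary law as under the auxiliary model.
\end{lemma}

\begin{proof}
It suffices to compare the means of an invariant function $\Psi\ge0$. Let
$p_z(y)$ be the density of the data when $X_0=z$, and let $\psi(z,y)$ be the
conditional mean of $\Psi$ given $x_0=z$ under \eqref{eq:aug}. Put
$c(y)=\int p_z(y)\,\ud z$. The functions $p_z(y)$, $\psi(z,y)$ and $c(y)$ are
all shift-invariant.

Under the stationary law, the conditional mean of $\Psi$ given $y$ is
$\int p_z(y)\psi(z,y)\,\ud z/c(y)$. This is shift-invariant, so its expectation
does not depend on the true initial state, and may be computed under $p_0$.
Shifting by $-z$ in the integral over $y$, we obtain
\[
 \iint\frac{p_0(y)p_z(y)}{c(y)}\psi(z,y)\,\ud y\,\ud z
 =\iint\frac{p_{-z}(y)p_0(y)}{c(y)}\psi(0,y)\,\ud y\,\ud z
 =\int p_0(y)\psi(0,y)\,\ud y .\qedhere
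\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aux}]
For each fixed $x_0$, the model with initial law $Q(x_0,\cdot)$ satisfies
Assumption \ref{a:model}, so Theorem \ref{thm:main} applies to it. In case (P),
integrate the resulting bounds over $x_0\sim M_1$, using Jensen's inequality in
part (ii). In case (F), the bootstrap CPF commutes with shifts. Its rejection
probability and its total variation distance from its target are therefore
shift-invariant, and Lemma \ref{lem:shift} reduces their averages to the case
$x_0=0$. In both cases, integrating the two kernels against
$Q(\dot x_1,\ud x_0)$ cannot increase their average distance, which gives the
comparison with $P_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
In the auxiliary model, $Z_k=\int Q(X_0,\ud x)L_k(x)$. Put
$\ell_k=L_k(X_1)/Z_k$, so that $\ell_0=1$ and $\ell_T=\ell$. When the initial
state is known, $Z_k$ is replaced by $L_k(X_1)$. If $h_k^\circ$ are the terms of
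$S^\circ$, then \eqref{eq:h} gives
\[
 h_k=\frac{\ell_T}{\ell_{k-1}}\,h_k^\circ,\qquad1\le k\le T .
\]

Given $(X_0,X_1,Y_{1:k-1})$, the observation $Y_k$ has density
$L_k(X_1)/L_{k-1}(X_1)$. Since $\int Z_k\,\ud y_k=Z_{k-1}$, the process
$1/\ell_k$ is a nonnegative supermartingale. The maximal inequality gives
$\Prob(\min_k\ell_k<\varepsilon)\le\varepsilon$. Stopping when $\ell_k$ first
exceeds $K/\varepsilon$, and then applying Markov's inequality to $1/\ell_T$,
gives
\[
 \Prob\big(\max_k\ell_k>K/\varepsilon,\ \ell_T\le K\big)\le\varepsilon .
\]
Outside these two events and $\{\ell>K\}$, every ratio $\ell_T/\ell_{k-1}$ lies
in $[\varepsilon^2/K,K/\varepsilon]$. This proves the stated inequality.

If $\ell$ is bounded in probability, so are $S/S^\circ$ and $S^\circ/S$. Hence
$S/N\to0$ in probability if and only if $S^\circ/N\to0$ in probability. Apply
Theorem \ref{thm:aux} to $r$, and Theorem \ref{thm:main}, conditionally on
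$X_1$, to $r^\circ$. The last assertion follows from $S\ge h_1=\ell$ and part
(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scale}]
The function $\ell$ is shift-invariant, so we may work under the stationary law.
There $\ell=\pi_1(\dot X_1)/\pi_0(X_0)$, where $\pi_0$ is the convolution of
$\pi_1$ with $\mathcal N(0,C)$. It is the density of $X_0$ given the data. The
variable $W=C^{-1/2}(X_0-\hat x)$ is bounded in probability. For
$\varepsilon,R>0$, the event
\[
 \big\{(\det C)^{1/2}\pi_0(X_0)<\varepsilon,\ |W|\le R\big\}
\]
has probability at most $\varepsilon$ times the volume of a ball of radius $R$.
Thus the reciprocal of $(\det C)^{1/2}\pi_0(X_0)$ is bounded in probability, and
so is $\ell$.
\end{proof}

\section{Details of the examples}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:rw}]
The Kalman recursions are
\[
 \Sigma_1=cv,\quad
 \Sigma_{k+1}=\sigma_x^2+\frac{\Sigma_k\sigma_y^2}{\Sigma_k+\sigma_y^2},\qquad
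 J_{T+1}=0,\quad J_k=\frac1{\sigma_y^2}+\frac{J_{k+1}}{1+\sigma_x^2J_{k+1}},
\]
and $v=1/J_1$. Both maps are increasing and concave. Their positive fixed points
satisfy $\Sigma_*\le\sigma_x^2+\sigma_y^2$ and
$J_*=\sigma_y^{-2}+\Sigma_*^{-1}$. We have $\Sigma_k\le\max\{cv,\Sigma_*\}$ and
$J_k\le J_1\le J_*$. Hence
\[
 \Sigma_kJ_k\le\max\{c,\Sigma_*J_*\}\le\max\{c,\,2+\sigma_x^2/\sigma_y^2\}.
\]
Now use $\delta\le\E S/N$, \eqref{eq:gauss} and Theorem \ref{thm:aux}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noncompact}]
We have $\min\{1,S/N\}\le2\sum_kh_k/(N+h_k)$. Condition on $Y_{1:k-1}$. Then
$h_k$ is the density of the joint law of $X_k$ and $Y_{k:T}$ relative to the
product of their marginals. The conditional mean of $h_k/(N+h_k)$ is the
$f$-divergence between these two laws, for the convex function
$f(t)=t^2/(N+t)$.

The vector $Y_{k:T}$ is generated from $(Y_k,X_{k+1})$ by a kernel that does not
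involve $X_k$. By the data processing inequality,
$\E[h_k/(N+h_k)]\le\E[h_k'/(N+h_k')]$, where $h_k'$ is the corresponding density
for $X_k$ and $(Y_k,X_{k+1})$. If $q$ is the density of $(Y_k,X_{k+1})$ given
$Y_{1:k-1}$, then $h_k'\le b/q(Y_k,X_{k+1})$. Therefore
$\E[h_k';(Y_k,X_{k+1})\in\Lambda_k]\le bv$, and
$\E[h_k'/(N+h_k')]\le\varepsilon+bv/N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:static}]
Put $t_k=\tau+k$. After $k$ observations, the posterior is
$\mathcal N(\hat x_k,I/t_k)$, and
$t_k(X_1-\hat x_k)=\tau X_1-\sum_{j\le k}\epsilon_j$. We may represent this
sequence as $W(t_k)$, where $W$ is a standard Brownian motion in $\R^d$. With
$\zeta_k=\exp\{|W(t_k)|^2/(2t_k)\}\ge1$, formula \eqref{eq:S-intro} becomes
\[
 S=\frac1{\zeta_T}\sum_{k=0}^{T-1}\Big(\frac{t_T}{t_k}\Big)^{d/2}\zeta_k .
\]
The law of $\zeta_T$ is fixed, so only the sum matters. The sum is at least $T$.

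By Brownian scaling and the law of the iterated logarithm at zero,
\[
 \Xi=\sup_{0<t\le t_T}(t/t_T)^{1/4}\exp\{|W(t)|^2/(2t)\}
\]
is almost surely finite, and its law depends only on $d$. The sum is at most
$\Xi\sum_k(t_T/t_k)^{d/2+1/4}$. This is $\Xi\cdot O(T)$ when $\tau=T/c$, and
also when $\tau$ is fixed and $d=1$.

In the remaining cases $\tau$ is fixed. The law of the iterated logarithm at
infinity gives $\zeta_k\le(\log k)^2$ for all large $k$, almost surely. If
$d\ge3$, then $\sum_{k\ge0}t_k^{-d/2}\zeta_k$ is almost surely finite and
positive, so $S\asymp T^{d/2}$.

Let $d=2$ and $L=\log T$. We must show that
$\sum_{k<T}\zeta_k/t_k\asymp L\log L$. Here $\Prob(\zeta_k>x)=1/x$ for $x\ge1$,
so for $K\ge1$,
\[
 \E\min\{\zeta_k,K\}=1+\log K,\qquad\operatorname{Var}\min\{\zeta_k,K\}\le2K .
\]
With probability tending to one, $\max_{k<T}\zeta_k\le L^2$. Markov's inequality
with $K=L^2$ then gives the upper bound.

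For the lower bound, take $K=L$. The truncated sum has mean
$(1+o(1))L\log L$. By Gebelein's inequality, for $j\le k$ the correlation
between square-integrable functions of $W(t_j)$ and $W(t_k)$ is at most
$(t_j/t_k)^{1/2}$. The variance of the truncated sum is therefore at most
\[
 4L\sum_{j\le k<T}t_j^{-1/2}t_k^{-3/2}=O(L^2).
\]
This is of smaller order than the squared mean, and Chebyshev's inequality
completes the proof.
\end{proof}

\end{document}
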